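# THE OPTIMAL LAW OF THE ITERATED LOGARITHM FOR THE ESTIMATION OF A DEGENERATE MULTIVARIATE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a density on $\mathbb R^d$ with smoothness $s$ at its mode $\theta$, where the Hessian may be singular. We allow any kind of finite-order degeneracy that can be described by polynomial conditions on the derivatives at $\theta$. We prove that the best almost sure convergence rate, among all estimators of $\theta$, is $(\ln\ln n/n)^{(s-\kappa)/(2s+d)}$, where $\kappa$ is an integer determined by the geometry of the peak. One estimator attains this rate without knowing the type of the peak or the smoothness. We also find the optimal constant in the law of the iterated logarithm for linear forms. As a consequence, the mode of an analytic density can be estimated at the rate $n^{-1/2+\eta}$ for every $\eta>0$, however flat it is.

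**Mathematics Subject Classification.** 62G05, 62G20, 60F15, 14P10.

*Keywords and phrases:* Density, degenerate mode, optimal rate, law of the iterated logarithm, semialgebraic set.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbb R^d$ whose maximum is reached at a single point $\theta$. We ask how fast an estimator can converge to $\theta$ with probability one.

The classical estimator, due to Parzen [20], maximizes a kernel density estimate; see also Eddy [8] and Romano [21]. When $D^2f(\theta)$ is nonsingular, Mokkadem and Pelletier [18] proved a compact law of the iterated logarithm for it. In the same case, minimax rates in probability go back to Has'minskii [11], Tsybakov [23] and Donoho and Liu [7], and adaptive rates to Klemelä [12].

Much less is known at a degenerate mode. Suppose that $d=1$, that $f^{(p)}(\theta)$ is the first nonzero derivative at $\theta$, and that $f$ has $s>p$ derivatives. Sharpening a bound of Vieu [24], Theorem 2.8 of [18] gives the kernel mode estimator, with the best bandwidth, the strong rate

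$$\left(\frac{\ln\ln n}{n}\right)^{\frac{s-1}{(p-1)(2s+1)}}.\tag{1}$$

The degenerate multivariate case is left open in [18], and again by Yamasaki and Tanaka [25, Sect. 3.3]. Arias-Castro, Qiao and Zheng [2] obtain the minimax rate $n^{-1/(2p+d)}$ when $f(\theta)-f(x)\asymp|x-\theta|^p$. Their model makes no use of smoothness, and it excludes peaks whose flatness depends on the direction.

We study the degenerate problem for all estimators at once, in any dimension. To each class of peaks we attach an integer $\kappa$, its *sliding order*. Roughly, $\kappa$ is the lowest order of the derivatives that must change when the peak is moved within its class in the least detectable way. Our main result is that the optimal strong rate is

$$\left(\frac{\ln\ln n}{n}\right)^{\frac{s-\kappa}{2s+d}}.\tag{2}$$

We also identify the optimal constant.

In the setting of (1) we have $\kappa=p-1$, and (2) is polynomially faster than (1) for every $p>2$. For $p=4$ and $s=10$, the exponent rises from $1/7$ to $1/3$. As $s\to\infty$, the exponent in (2) always tends to $1/2$.

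When $d\ge2$, the sliding order is not determined by flatness. Consider the peaks which, in some unknown smooth coordinates, are given by

$$f(\theta)-f(\theta+y)=(y_2^2-y_1^3)^2+y_1^{2m},\qquad m\ge3.\tag{3}$$

Adding $\varepsilon y_1$ to $f$, with $\varepsilon>0$, moves the maximizer by about $\varepsilon^{1/(2m-1)}$. Nevertheless $\kappa=4$ for every $m$.

The gain comes from the additional equations that a degenerate mode satisfies. This idea underlies deflation in numerical analysis (Leykin, Verschelde and Zhao [16]). Its closest statistical antecedent is the work of Lee and Liao [14], who restore standard rates for moment estimators whose Jacobian has a rank deficiency of known form. Here the degeneracy is unknown and of arbitrary finite order, and the equations cannot all be estimated at the same rate.

We also borrow several techniques. The bandwidth is chosen by Lepski's method [15], and the class is selected through closed sets as in Dembo and Peres [5]. The constant comes from an extremal problem of the type studied by Sacks and Ylvisaker [22] and Donoho [6]. Lower bounds for a fixed distribution built from infinitely many random signs appear in Antos, Györfi and Kohler [1].

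Section 2 contains the definitions and the theorems, which are proved in Section 3.

## 2. Assumptions and results

Let $\Pi_N$ be the space of real polynomials on $\mathbb R^d$ of degree at most $N$. For $Q\in\Pi_N$, let $\|Q\|$ be the largest absolute value of its coefficients, and set $\|Q\|_h=\|Q(h\,\cdot)\|$. We write $T_Ng(x)$ for the Taylor polynomial $y\mapsto\sum_{|\alpha|\le N}\partial^\alpha g(x)y^\alpha/\alpha!$. We also write $\pi_Ng=T_Ng(0)$, and $\operatorname{ord}g$ for the order of vanishing of $g$ at $0$.

For $N\ge2$, a polynomial $P\in\Pi_N$ is a *peak* if $P(0)>0$ and, for some $c\in(0,1]$,

$$P(y)\le P(0)-c|y|^N\quad\text{whenever }|y|\le c.$$

Let $c(P)$ be the largest such $c$, and $\mathcal P_N$ the set of peaks. A *shape class of degree $N$* is a nonempty semialgebraic subset $\mathcal S$ of $\mathcal P_N$, that is, a finite union of sets defined by finitely many polynomial equations and inequalities in the coefficients.

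**Definition.** A *sliding of order $k$* in $\mathcal S$ is a $C^1$ path $(x_t,P_t)$ in $\mathbb R^d\times\mathcal S$, defined on an open interval, such that

$$\dot x_t\ne0\quad\text{and}\quad\operatorname{ord}\big(\dot P_t-\dot x_t\cdot\nabla P_t\big)\ge k\qquad\text{for all }t.$$

The *sliding order* $\kappa(\mathcal S)$ is the largest $k$ for which such a path exists.

The condition says that the time derivative of the moving peak $P_t(\cdot-x_t)$ vanishes to order $k$ at $x_t$.

**Proposition 2.1.** *Let $\mathcal S$ be a shape class of degree $N$.*

*i) We have $1\le\kappa(\mathcal S)\le N-1$. For $\ell\ge N$, the set $\{P\in\Pi_\ell:\pi_NP\in\mathcal S\}$ is a shape class with the same sliding order.*

*ii) If $\mathcal S=\{a-H: a>0,\ H\text{ a positive definite form of degree }N\}$, then $\kappa(\mathcal S)=N-1$.*

*iii) Let $P\in\mathcal P_N$, and let $\mathcal S$ consist of the polynomials $b+\pi_N(P\circ\varphi)$, where $b>-P(0)$ and $\varphi$ is a local diffeomorphism fixing $0$. Then*

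$$\kappa(\mathcal S)=\max\{\operatorname{ord}(\xi\cdot\nabla P):\ \xi\text{ a smooth vector field},\ \xi(0)\neq0\}.$$

*In particular, $\kappa=4$ for the peak (3).*

Let $s>N$, and let $\ell$ be the largest integer smaller than $s$. We denote by $\mathcal F(\mathcal S,s)$ the set of densities satisfying the following assumptions.

**(A1)** There is a point $\theta$ such that $\sup_{|x-\theta|\ge\delta}f(x)<f(\theta)$ for every $\delta>0$.

**(A2)** $f$ is of class $C^\ell$ near $\theta$, and

$$L_s(f):=\limsup_{y\to0}\,|y|^{-s}\,\big|f(\theta+y)-T_\ell f(\theta)(y)\big|<\infty.$$

**(A3)** $P_f:=T_Nf(\theta)$ belongs to $\mathcal S$.

A *classification* is a finite or countable family of shape classes $\mathcal S_i$, of degrees $N_i$, which exclude one another: $\pi_k\mathcal S_i\cap\pi_k\mathcal S_j=\emptyset$ for $i\ne j$ and $k=\min(N_i,N_j)$. An *estimator* is any sequence of measurable functions of $(X_1,\dots,X_n)$. Throughout the paper,

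$$h_n=\left(\frac{\ln\ln n}{n}\right)^{1/(2s+d)}.$$

**Theorem 2.2** (Optimal strong convergence rate)**.**

*i) For every classification there is an estimator $\hat\theta_n$ such that, for all $i$, all $s>N_i$ and all $f\in\mathcal F(\mathcal S_i,s)$,*

$$|\hat\theta_n-\theta|=O\big(h_n^{\,s-\kappa(\mathcal S_i)}\big)\quad a.s.$$

*ii) Let $\mathcal S$ be a shape class of degree $N$, and let $s>N$ and $L>0$. There is $c>0$ with the following property. For every estimator $\tilde\theta_n$, some $f\in\mathcal F(\mathcal S,s)$ with $L_s(f)\le L$ satisfies*

$$\limsup_{n\to\infty}\ h_n^{\,\kappa(\mathcal S)-s}\,|\tilde\theta_n-\theta|\ge c\quad a.s.$$

*This density can be chosen compactly supported and of Hölder smoothness $s$ on all of $\mathbb R^d$.*

**Corollary 2.3** (Analytic modes)**.** *There is a single estimator such that*

$$|\hat\theta_n-\theta|=O(n^{-1/2+\eta})\quad a.s.\quad\text{for every }\eta>0,$$

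*whenever $f$ satisfies (A1) and is real analytic near $\theta$. The same holds if $f$ satisfies (A1), is $C^\infty$ near $\theta$, and $f(\theta)-f(x)\ge c|x-\theta|^M$ near $\theta$ for some $c,M>0$.*

We now define the optimal constant. Let $S$ be a shape class which is a smooth submanifold of $\Pi_N$. For $P\in S$ and $\zeta=(v,Q)$, with $v\in\mathbb R^d$ and $Q$ tangent to $S$ at $P$, set

$$D\zeta=Q-v\cdot\nabla P,\qquad E_j(P)=\{\zeta:\operatorname{ord}D\zeta\ge j\},\qquad V_j(P)=\{v:(v,Q)\in E_j(P)\text{ for some }Q\}.$$

We call $S$ *regular* if $c(P)$ is continuous on $S$ and the dimensions of $E_j(P)$ and $V_j(P)$, $0\le j\le N+1$, do not depend on $P$.

Let $\mathcal S$ be any shape class and $\kappa=\kappa(\mathcal S)$. By Lemma 3.1 below, $\mathcal S$ has a finite partition into regular classes, and $V_{\kappa+1}=\{0\}$ on each of them. We fix such a partition, and compute $E_j(P)$ in the piece containing $P$.

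Let $W_j(P)$ be the space of the homogeneous parts of degree $j$ of the polynomials $D\zeta$, $\zeta\in E_j(P)$, and let $W(P)=\bigoplus_{j=0}^NW_j(P)$. Define a linear map $\Lambda_P:W(P)\to\mathbb R^d$ as follows. It vanishes on $W_j(P)$ for $j\ne\kappa$. For $\zeta=(v,Q)\in E_\kappa(P)$, it sends the part of degree $\kappa$ of $D\zeta$ to $v$. This is unambiguous because $V_{\kappa+1}=\{0\}$. For $L>0$ and $u\in\mathbb R^d$, set

$$\Gamma(P)=\max\left\{u\cdot\Lambda_Pw\ :\ w\in W(P),\ \int_{\mathbb R^d}\big(|w(y)|-L|y|^s\big)_+^2\,dy\le2P(0)\right\}.\tag{4}$$

By Proposition 2.1 i), there is no loss in assuming that $N=\ell$.

**Theorem 2.4** (Optimal law of the iterated logarithm)**.** *Let $N<s\le N+1$, $L>0$, $u\in\mathbb R^d$ and $\eta>0$.*

*i) There is an estimator $U_n$ such that, for every $f\in\mathcal F(\mathcal S,s)$ with $L_s(f)\le L$,*

$$\limsup_{n\to\infty}\left(\frac n{\ln\ln n}\right)^{\frac{s-\kappa}{2s+d}}|U_n-u\cdot\theta|\le\Gamma(P_f)+\eta\quad a.s.$$

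*ii) For every estimator $U_n$ and every $P_*\in\mathcal S$, there is $f\in\mathcal F(\mathcal S,s)$ with $L_s(f)\le L$ such that $P_f$ lies in the same piece as $P_*$, $\|P_f-P_*\|\le\eta$, and*

$$\limsup_{n\to\infty}\left(\frac n{\ln\ln n}\right)^{\frac{s-\kappa}{2s+d}}|U_n-u\cdot\theta|\ge\Gamma(P_f)-\eta\quad a.s.$$

**Remarks.**

1) Take $d=1$, $u=1$, $\mathcal S=\{a-by^p:a,b>0\}$ and $p<s\le p+1$. Then $W(P)$ is spanned by $1$, $y^{p-1}$ and $y^p$. By symmetry and convexity, the maximum in (4) is reached at a multiple of $y^{p-1}$, which gives

$$\Gamma(P_f)=\frac{(p-1)!}{|f^{(p)}(\theta)|}\;L^{\frac{2p-1}{2s+1}}\left[\frac{(2p-1)(2s+1)(s+p)\,f(\theta)}{2(s-p+1)^2}\right]^{\frac{s-p+1}{2s+1}}.$$

2) For the class of Proposition 2.1 ii), the exponent in (2) tends to the exponent $1/(2N+d)$ of [2] as $s\downarrow N$. For $N=2$ it is the exponent of [23].

3) Like those of [18], these results concern a fixed density. No uniformity is claimed as $P_f$ approaches the boundary of its piece. The estimator of Theorem 2.4 depends on $s$ and $L$, whereas that of Theorem 2.2 does not.

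## 3. Proofs

For $z=(x,P)\in\mathbb R^d\times\Pi_N$, we write $F_z=P(\cdot-x)$. The letter $C$ denotes constants which may change from line to line.

### 3.1. Geometry of the shape classes

We use three facts from Bochnak, Coste and Roy [4, Chap. 2].

- A set defined by a first-order formula from semialgebraic data is semialgebraic.
- A semialgebraic set is a finite disjoint union of semialgebraic smooth submanifolds.
- A semialgebraic function on such a manifold is continuous outside a relatively closed semialgebraic subset of smaller dimension.

**Lemma 3.1.** *Every shape class $\mathcal S$ has a finite partition into regular classes. For any such partition, $\kappa(\mathcal S)$ is the largest sliding order of the pieces. For a regular class $S$,*

$$\kappa(S)=\max\{j:V_j\ne\{0\}\}\le N-1\qquad\text{and}\qquad E_{N+1}=\{0\}.$$

*Proof of Lemma 3.1.* Split $\mathcal S$ into semialgebraic manifolds. On each one, $c(P)$, $\dim E_j(P)$ and $\dim V_j(P)$ are semialgebraic functions. After a closed set of smaller dimension is removed, they are continuous, and what remains splits into finitely many regular classes. Induction on the dimension gives the partition.

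Each piece is a countable union of compact sets. By Baire's theorem, a sliding in $\mathcal S$ stays in one piece on some subinterval. This proves the second assertion.

Let $S$ be regular. The velocity of a sliding of order $j$ lies in $E_j$, so $V_j\ne\{0\}$ if such a sliding exists. Conversely, $E_j$ is a smooth vector bundle. If $V_j\neq\{0\}$, it has a local section with $v\ne0$, and the integral curves of this section are slidings of order $j$.

Suppose that $z_t=(x_t,P_t)$ is a sliding of order $N$ defined near $t=0$. Then $\partial_tF_{z_t}(x)=O(|x-x_t|^N)$. Hence $F_{z_t}-F_{z_0}=O(|t|^{N+1})$ at both $x_0$ and $x_t$. But the continuity of $c(P)$ gives, for small $t$,

$$[F_{z_0}(x_0)-F_{z_0}(x_t)]+[F_{z_t}(x_t)-F_{z_t}(x_0)]\ge c(P_0)|x_t-x_0|^N.$$

Since $\dot x_0\neq0$, this is a contradiction. Thus $V_N=\{0\}$. An element of $E_{N+1}$ then has $v=0$ and $Q=D\zeta=0$. □

*Proof of Proposition 2.1.* i) Since $\nabla P(0)=0$, the translation $(tv,P)$ is a sliding of order $1$. The upper bound is in Lemma 3.1.

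Adding terms of degrees $N+1,\dots,\ell$ to an element of $\mathcal P_N$ gives an element of $\mathcal P_\ell$. So the enlarged set is a shape class containing $\mathcal S$. Truncation turns a sliding of order $k$ in it into a sliding of order $\min(k,N)$ in $\mathcal S$. As $\kappa(\mathcal S)<N$, this forces $k\le\kappa(\mathcal S)$.

ii) In this class, translations are slidings of order $N-1$.

iii) Apart from the constant term, $\mathcal S$ is a semialgebraic orbit of the Lie group of $N$-jets of diffeomorphisms. It is therefore a submanifold. Its tangent vectors at $Q$ are the polynomials $b+\pi_N(\xi_0\cdot\nabla Q)$ with $\xi_0(0)=0$. A sliding of order $k$, where $1\le k<N$, thus gives a field $\xi=\xi_0-v$ with $\xi(0)\ne0$ and $\operatorname{ord}(\xi\cdot\nabla Q)\ge k$. A change of coordinates gives such a field for $P$.

Conversely, let $\varphi_t$ be the flow of a field $\xi$ with $\xi(0)\ne0$. Set $x_t=\varphi_t(0)$ and $P_t=T_N(P\circ\varphi_{-t})(x_t)\in\mathcal S$. Up to degree $N-1$, the polynomial $\dot P_t-\dot x_t\cdot\nabla P_t$ is the Taylor expansion at $x_t$ of $-(\xi\cdot\nabla P)\circ\varphi_{-t}$. We obtain a sliding of order $\min\{N,\operatorname{ord}(\xi\cdot\nabla P)\}$, and the formula follows from $\kappa<N$.

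The right-hand side $H$ of (3) is at least $c|y|^{2m}$ near $0$, as is seen by separating the cases $|y_2|\le|y_1|$ and $|y_2|>|y_1|$. Moreover,

$$\partial_1H=-6y_1^2y_2^2+O(|y|^5),\qquad\partial_2H=4y_2^3+O(|y|^4).$$

If $\xi_2(0)\ne0$, then $\xi\cdot\nabla H$ has order $3$. Otherwise it has order $4$, since its coefficient of $y_1^2y_2^2$ is $-6\xi_1(0)\ne0$. □

### 3.2. Connection between the displacement of the mode and the perturbation of the peak

Let $S$ be regular, let $\kappa(S)\le\kappa\le N-1$ and $s>N$, and fix $z_*=(x_*,P_*)\in\mathbb R^d\times S$. For $z=(x,P)$ and $z'=(x',P')$ in $\mathbb R^d\times S$, define the polynomial

$$\Delta_h(z,z')(y)=(F_{z'}-F_z)(x+hy).$$

The next lemma shows that, at small scales, the family of peaks behaves like the linear model $W(P_*)$, in which the mode is the linear functional $\Lambda_{P_*}$. The proof uses weighted flow coordinates, in the spirit of Nagel, Stein and Wainger [19].

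**Lemma 3.2.**

*i) For $z,z'$ near $z_*$, we have $|x'-x|\le C\|\pi_\kappa\Delta_1(z,z')\|$.*

*ii) Along any sequence on which $z,z'\to z_*$, $h\to0$ and $\Delta_h(z,z')=O(h^s)$, there is a bounded sequence of elements $w\in W(P_*)$ such that*

$$h^{-s}\Delta_h(z,z')=w+o(1),\qquad h^{\kappa-s}(x'-x)=\Lambda_{P_*}w+o(1).\tag{5}$$

*iii) Let $w\in W(P_*)$. For $z$ near $z_*$ and $h$ small, there is $z'=\Theta_{w,h}(z)\in\mathbb R^d\times S$ such that $|z'-z|\le Ch^{s-N}$ and (5) holds as $(z,h)\to(z_*,0)$.*

*Proof of Lemma 3.2.* The $E_j$ form a decreasing family of subbundles of the tangent bundle $E_0$ of $\mathbb R^d\times S$, and $E_{N+1}=\{0\}$. Near $z_*$, choose a smooth frame $\zeta_a=(v_a,Q_a)$ and integers $j_a\in\{0,\dots,N\}$ such that $E_j$ is spanned by the $\zeta_a$ with $j_a\ge j$. Note that $v_a\equiv0$ when $j_a>\kappa$.

Let $w_a$ be the part of degree $j_a$ of $D\zeta_a(z_*)$. The $w_a$ form a basis of $W(P_*)$. The vector $\Lambda_{P_*}w_a$ equals $v_a(z_*)$ if $j_a=\kappa$, and $0$ otherwise.

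Start from $z$ and follow the flows of the $\zeta_a$ one after another, for times $t_a$. By the inverse function theorem, for $z,z'$ near $z_*$ there is a unique small $t=(t_a)$ for which this path ends at $z'$. Moreover $t\to0$ as $z,z'\to z_*$. Let $z_a(\tau)$ be the current point on the $a$-th leg, and $x_a(\tau)$ its first component. Then

$$\Delta_h(z,z')(y)=\sum_a\int_0^{t_a}\big[D\zeta_a(z_a(\tau))\big]\big(hy+x-x_a(\tau)\big)\,d\tau,\tag{6}$$

$$x'-x=\sum_{j_a\le\kappa}t_a\big(v_a(z_*)+o(1)\big).\tag{7}$$

Set $t^*=\sum_{j_a\le\kappa}|t_a|$. On every leg, $|x-x_a(\tau)|\le Ct^*$.

Take $h=1$ in (6). If $j_a>\kappa$, the integrand is a polynomial of order greater than $\kappa$, translated by $O(t^*)$. Its coefficients of degree at most $\kappa$ are $O(t^*)$, and they are integrated over an interval of length $o(1)$. Hence

$$\pi_\kappa\Delta_1(z,z')=\sum_{j_a\le\kappa}t_a\,\pi_\kappa D\zeta_a(z_*)+o(t^*).$$

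The polynomials in this sum are linearly independent, because their parts of lowest degree are. So $t^*\le C\|\pi_\kappa\Delta_1(z,z')\|$, which proves i).

Next suppose that $h\to0$ and $t^*=o(h)$. The argument in (6) is then $h(y+o(1))$. Since $D\zeta_a$ has order at least $j_a$ at every point of the path,

$$\Delta_h(z,z')=\sum_at_ah^{j_a}\big(w_a+o(1)\big).\tag{8}$$

Under the hypotheses of ii), we have $t^*\le Ch^{-\kappa}\|\Delta_h\|=O(h^{s-\kappa})$. This is $o(h)$ because $s>\kappa+1$. Thus (8) applies and gives $t_a=O(h^{s-j_a})$. By (7) and (8), relation (5) holds with $w=\sum_at_ah^{j_a-s}w_a$.

For iii), write $w=\sum_ac_aw_a$, choose $t_a=c_ah^{s-j_a}$, and apply (7) and (8) again. □

### 3.3. Strong bounds for the kernel sums

For a Schwartz function $\phi$, set

$$Z_{n,h}(\phi,x)=\frac1{nh^d}\sum_{i=1}^n\left[\phi\Big(\frac{X_i-x}h\Big)-\mathrm E\,\phi\Big(\frac{X_i-x}h\Big)\right],\qquad\sigma_n(h)=\sqrt{\frac{\ln\ln n}{nh^d}}.$$

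Let $H_n=[n^{-1/(d+1)},1]$, and let $\mathcal D_n$ be the set of powers of $1/2$ in $H_n$. The following bounds are of a classical type (see Hall [10]). We prove them in the form needed here.

**Lemma 3.3.** *Under (A1), with probability one:*

*i) $\sup_{|x|\le n,\,h\in H_n}\sqrt{nh^d}\,|Z_{n,h}(\phi,x)|=O(\sqrt{\ln n})$;*

*ii) for large $n$ and all $h\in\mathcal D_n$, $|Z_{n,h}(\phi,\theta)|\le4\sqrt{f(\theta)}\,\|\phi\|_2\,\sigma_n(h)$;*

*iii) $\limsup_nh_n^{-s}|Z_{n,h_n}(\phi,\theta)|\le\sqrt{2f(\theta)}\,\|\phi\|_2$.*

*Proof of Lemma 3.3.* The summands are bounded by $2\|\phi\|_\infty$ and have variance at most $f(\theta)h^d\|\phi\|_2^2$. The maximal Bernstein inequality (Freedman [9]) gives, with probability at least $1-2e^{-t}$,

$$\max_{k\le n}kh^d|Z_{k,h}(\phi,x)|\le\sqrt{2tnh^df(\theta)}\,\|\phi\|_2+4t\|\phi\|_\infty.\tag{9}$$

Each part follows from (9) and the Borel–Cantelli lemma.

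For i), $Z_{n,h}(\phi,x)$ is Lipschitz in $(x,h)$ with a constant polynomial in $n$. Apply (9) on a grid of polynomial size, with $t$ a large multiple of $\ln n$.

For ii), use the blocks $2^{j-1}<n\le2^j$ and take $t=3\ln j$ for each of the $O(j)$ bandwidths in $\mathcal D_{2^j}$. The resulting constant is $\sqrt{12}+o(1)<4$.

For iii), note that $\sigma_n(h_n)=h_n^s$. Fix $\gamma\in(0,1)$, and take $n_j=\lfloor\exp(j^\gamma)\rfloor$ and $t=\gamma^{-1}\ln j$. For $n_{j-1}<n\le n_j$ we get

$$|Z_{n,h_{n_j}}(\phi,\theta)|\le\big(\gamma^{-1}\sqrt{2f(\theta)}\,\|\phi\|_2+o(1)\big)h_n^s.\tag{10}$$

In this range, $\ln(h_n/h_{n_j})=O((\ln n)^{-b})$ with $b=1/\gamma-1$. Also $h\partial_hZ_{n,h}(\phi,\theta)=Z_{n,h}(\mathcal A\phi,\theta)$, where $\mathcal A\phi=-d\phi-y\cdot\nabla\phi$. Apply Taylor's formula in $\ln h$, with a remainder of order $m>1/(2b)$. The terms of orders $1,\dots,m-1$ are $o(h_n^s)$ by (10) applied to the functions $\mathcal A^i\phi$. The remainder is $o(h_n^s)$ by i). It remains to let $\gamma\uparrow1$. □

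Fix a real Schwartz kernel $K$ whose Fourier transform equals $1$ near the origin, so that $K$ reproduces all polynomials. Set

$$f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big),\qquad\phi_\alpha=\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha K.$$

The random part of the coefficient of $y^\alpha$ in $T_Nf_{n,h}(x)(hy)$ is $Z_{n,h}(\phi_\alpha,x)$.

Write $f=F+r$, where $F=T_\ell f(\theta)(\cdot-\theta)$. Since $f$ is bounded, (A2) gives $|r(x)|\le C|x-\theta|^s$ on $\mathbb R^d$. Therefore

$$\|\mathrm E\,T_Nf_{n,h}(x)-T_NF(x)\|_h\le Ch^s\qquad\text{for }|x-\theta|\le h.\tag{11}$$

Finally, let $2\le k\le\ell$, and let $h=h(n)\to0$ satisfy $nh^{d+2k}/\ln n\to\infty$. Then, with probability one,

$$T_kf_{n,h}(x_n)\to T_kf(\theta)\quad\text{for every sequence }x_n\to\theta.\tag{12}$$

Indeed, the random part tends to $0$ by Lemma 3.3 i). For the expectation, split $f$ into a compactly supported $C^\ell$ function and a bounded function vanishing near $\theta$. The derivatives converge uniformly for the first, and the second is negligible by the rapid decay of the $\phi_\alpha$.

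### 3.4. Construction and strong convergence rate of the estimator

Partition each class of the classification into regular classes, and write each of these as a countable union of compact sets. List all the compact sets as $\mathcal C_1,\mathcal C_2,\dots$, and let $N(m)$ be the degree of the class from which $\mathcal C_m$ comes. Set $b_n=1/\ln n$ and $\tau_n=1/\ln\ln n$.

*Localization.* Let $\tilde f_n$ be the Gaussian kernel density estimate with bandwidth $b_n$, and

$$A_n=\Big\{x:\ |x|\le n,\ \tilde f_n(x)\ge\max_{|x'|\le n}\tilde f_n(x')-\tau_n\Big\}.$$

*Choice of the shape.* Let $\hat m$ be the least $m\le n$ such that

$$\|T_{N(m)}f_{n,b_n}(x)-P\|\le\tau_n\quad\text{for some }(x,P)\in A_n\times\mathcal C_m.\tag{13}$$

*Fitting.* Set $N=N(\hat m)$ and $\lambda=5\max_{P\in\mathcal C_{\hat m}}\sqrt{P(0)}\,\max_{|\alpha|\le N}\|\phi_\alpha\|_2$. A pair $(x,P)\in A_n\times\mathcal C_{\hat m}$ *fits up to $h$* if

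$$\|T_Nf_{n,h'}(x)-P\|_{h'}\le\lambda\sigma_n(h')\quad\text{for all }h'\in\mathcal D_n\text{ with }h'\le h.$$

Take the largest $h\in\mathcal D_n$ for which some pair fits. Let $\hat z_n=(\hat\theta_n,\hat P_n)$ be the lexicographically first such pair. These pairs form a compact set, and the choice is measurable. If some step has no solution, set $\hat\theta_n=0$.

*Proof of Theorem 2.2 i).* Let $f\in\mathcal F(\mathcal S_i,s)$, $\kappa=\kappa(\mathcal S_i)$ and $z_f=(\theta,P_f)$. All the statements below hold with probability one.

We have $\mathrm E\tilde f_n\le f(\theta)$ and $\mathrm E\tilde f_n(\theta)=f(\theta)+O(b_n)$. By Lemma 3.3 i), $\tilde f_n-\mathrm E\tilde f_n=o(\tau_n)$ uniformly on $\{|x|\le n\}$. Hence $\theta\in A_n$ for large $n$, and $\mathrm E\tilde f_n\to f(\theta)$ uniformly on $A_n$. By (A1), $A_n$ shrinks to $\theta$.

Suppose that $\mathcal C_m$ comes from $\mathcal S_i$ and contains $P_f$. By (11) and Lemma 3.3 i), $z_f$ satisfies (13) for large $n$. Conversely, suppose that (13) holds infinitely often for a fixed $m$. By (12) and compactness, $\pi_kP_f\in\pi_k\mathcal C_m$ for $k=\min(N(m),N_i)$. Since the classes exclude one another, $\mathcal C_m$ comes from $\mathcal S_i$ and contains $P_f$. Thus $\hat m$ is eventually constant, $N=N_i$, and $\hat P_n$ and $P_f$ lie in the same regular class.

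For $h\le ah_n$ we have $h^s\le a^{s+d/2}\sigma_n(h)$. Choose $a>0$ so small that the bias (11) is at most $\lambda\sigma_n(h)/5$ in this range. From now on, let $h$ be the largest element of $\mathcal D_n$ not exceeding $ah_n$. By Lemma 3.3 ii), $z_f$ fits up to $h$ for large $n$, and so does $\hat z_n$. In particular,

$$\|T_Nf_{n,h}(\theta)-P_f\|_h+\|T_Nf_{n,h}(\hat\theta_n)-\hat P_n\|_h=O(h^s).\tag{14}$$

Since $s>N$, (12) and (14) imply that $\hat z_n\to z_f$.

By (12), the derivatives of order at most $N$ of $f_{n,h}-F_{z_f}$ tend to $0$ uniformly on the segment $[\theta,\hat\theta_n]$. For $|\alpha|\le\kappa\le N-1$, the mean value theorem and (14) give

$$\partial^\alpha(f_{n,h}-F_{z_f})(\hat\theta_n)=O(h^{s-\kappa})+o(|\hat\theta_n-\theta|),\qquad\partial^\alpha(f_{n,h}-F_{\hat z_n})(\hat\theta_n)=O(h^{s-\kappa}).$$

Subtracting these relations and using Lemma 3.2 i), we obtain

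$$|\hat\theta_n-\theta|\le C\|\pi_\kappa\Delta_1(\hat z_n,z_f)\|=O(h^{s-\kappa})+o(|\hat\theta_n-\theta|).$$

Hence $|\hat\theta_n-\theta|=O(h_n^{s-\kappa})$. □

*Proof of Corollary 2.3.* The nonempty sets among

$$\{P\in\mathcal P_N:\ \pi_kP\notin\mathcal P_k\text{ for }2\le k<N\},\qquad N\ge2,$$

form a classification. Under the growth condition, $T_Nf(\theta)\in\mathcal P_N$ for some $N$, and the least such $N$ places $f$ in one of these classes. Theorem 2.2 i) then applies for every $s>N$, and $(s-\kappa)/(2s+d)\to1/2$. For analytic $f$, the growth condition is Łojasiewicz's inequality at the isolated zero $\theta$ of $f(\theta)-f$; see [17] or [3]. □

### 3.5. Upper bound in the law of the iterated logarithm

**Lemma 3.4.** *The function $\Gamma$ is continuous on each regular piece. Let $\mathcal C$ be a compact subset of a piece and $\eta>0$. There is a continuous map $P\mapsto G_P$ from $\mathcal C$ into a finite-dimensional subspace of $C_c^\infty(\mathbb R^d)$ such that*

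$$\int G_Pw=u\cdot\Lambda_Pw\quad\text{for all }w\in W(P),\tag{15}$$

$$\sqrt{2P(0)}\,\|G_P\|_2+L\int|G_P(y)|\,|y|^s\,dy\le\Gamma(P)+\eta.\tag{16}$$

*Proof of Lemma 3.4.* For $w\in\Pi_N$, let $g_w=\operatorname{sign}(w)(|w|-L|y|^s)_+$. This function is continuous, and it has compact support because $s>N$. The map $w\mapsto\|g_w\|_2$ is convex, vanishes at $0$, and tends to infinity with $\|w\|$. The frame used in Lemma 3.2 gives local bases of $W(P)$ which, like their images under $\Lambda_P$, are continuous in $P$. So the maximum (4) is attained and is continuous in $P$.

Fix $P$. If $u\cdot\Lambda_P=0$, set $G=0$. Otherwise a maximizer $w^*$ of (4) satisfies $\|g_{w^*}\|_2^2=2P(0)$. The differential of $w\mapsto\|g_w\|_2^2$ at $w^*$ is $w\mapsto2\int g_{w^*}w$, and

$$\int g_{w^*}w^*=\|g_{w^*}\|_2^2+L\int|g_{w^*}|\,|y|^s\,dy>0.$$

By the Lagrange multiplier rule, some positive multiple $G$ of $g_{w^*}$ satisfies (15). Taking $w=w^*$ in (15) shows that the left-hand side of (16) equals $\Gamma(P)$.

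Approximate $G$ uniformly by a function $\tilde G\in C_c^\infty$, keeping the supports bounded. Fix a nonzero $\chi\ge0$ in $C_c^\infty$. For $P'$ near $P$, there is a unique $w'\in W(P')$ such that $\tilde G+\chi w'$ satisfies (15) at $P'$, since the corresponding Gram matrix is invertible. This $w'$ is continuous in $P'$, and it is small when $\tilde G$ is close to $G$ and $P'$ to $P$. We thus obtain (15) and (16) near $P$. Both conditions are convex in $G_P$, so a finite partition of unity on $\mathcal C$ completes the proof. □

*Proof of Theorem 2.4 i).* Construct $\hat z_n$ as in Section 3.4 for the single class $\mathcal S$. With the kernels given by Lemma 3.4 for $\mathcal C_{\hat m}$, define

$$U_n=u\cdot\hat\theta_n+h_n^{-\kappa}\left[\frac1{nh_n^d}\sum_{i=1}^nG_{\hat P_n}\Big(\frac{X_i-\hat\theta_n}{h_n}\Big)-\int G_{\hat P_n}(y)\,\hat P_n(h_ny)\,dy\right],$$

and set $U_n=0$ when $\hat z_n$ is undefined. Here $N=\ell$, so $f=F_{z_f}+r$, and the bracket equals

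$$Z_{n,h_n}(G_{\hat P_n},\hat\theta_n)+\int G_{\hat P_n}(y)\,r(\hat\theta_n+h_ny)\,dy+\int G_{\hat P_n}\,\Delta_{h_n}(\hat z_n,z_f).\tag{17}$$

By Theorem 2.2 i), $|\hat\theta_n-\theta|/h_n$ is a.s. bounded by a negative power of $n$ for large $n$. Lemma 3.3 i), applied to the derivatives of $\phi$, then gives for $h\asymp h_n$

$$Z_{n,h}(\phi,\hat\theta_n)=Z_{n,h}(\phi,\theta)+o(h_n^s).\tag{18}$$

Moreover, $G_{\hat P_n}\to G:=G_{P_f}$ within a finite-dimensional space. By (18) and Lemma 3.3 iii), the first term of (17) is at most $(\sqrt{2f(\theta)}\,\|G\|_2+o(1))h_n^s$ in absolute value. Since $L_s(f)\le L$, the second is at most $(L\int|G|\,|y|^s\,dy+o(1))h_n^s$ in absolute value.

For the third term, (11), (14), (18) and Lemma 3.3 ii) show that $\Delta_{h_n}(\hat z_n,z_f)=O(h_n^s)$. By Lemma 3.2 ii) and (15), this term equals

$$h_n^\kappa\,u\cdot(\theta-\hat\theta_n)+o(h_n^s).$$

It therefore cancels the error of $u\cdot\hat\theta_n$ up to $o(h_n^{s-\kappa})$. The conclusion follows from (16). □

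### 3.6. Lower bounds

We prove Theorem 2.4 ii). Let $S$ be the piece containing $P_*$, and write $\Lambda=\Lambda_{P_*}$. If $\Gamma(P_*)=0$, any density satisfying (A1) and equal to $P_*$ near its mode $0$ will do. Otherwise fix $0<\Gamma'<\Gamma(P_*)$. Since $\Gamma$ is continuous on $S$, it is enough to obtain the lower bound $\Gamma'$ with $P_f\in S$ arbitrarily close to $P_*$.

#### 3.6.1. *A family of densities with the prescribed shape*

Shrinking a maximizer of (4) slightly, choose $w\in W(P_*)$ with $u\cdot\Lambda w>\Gamma'$ and $\|g_w\|_2^2<2P_*(0)$. There are $g\in C_c^\infty$, $a>0$, $L'<L$ and $\gamma<1$ such that

$$g=w\ \text{ on }\{|y|\le a\},\qquad|g-w|\le L'|y|^s,\qquad\|g\|_2^2<2\gamma P_*(0).$$

To construct $g$, replace $L$ in the definition of $g_w$ by a slightly smaller number $L''$, and fix $L'\in(L'',L)$. Approximate the resulting function uniformly by $\tilde g\in C_c^\infty$. Then set $g=\chi_aw+(1-\chi_a)\tilde g$, where $\chi_a$ is a smooth cutoff equal to $1$ for $|y|\le a$ and to $0$ for $|y|\ge2a$. The three properties hold if first $a$, and then the approximation error, are small enough.

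Fix $\chi\in C_c^\infty$ equal to $1$ on $\{|y|\le a\}$. Let $\delta_j=\delta_0R^{-j}$, where $R\ge2$ will be chosen large and then $\delta_0$ small. For $\varepsilon\in\{-1,1\}^{\mathbb N}$, define

$$z_0=(0,P_*),\qquad z_j=(x_j,P_j)=\Theta_{\varepsilon_jw,\delta_j}(z_{j-1}).$$

By Lemma 3.2 iii), all the $z_j$ stay within $O(\delta_0^{s-N})$ of $z_0$. They converge to a point $z_\varepsilon=(\theta_\varepsilon,P_\varepsilon)$ of $\mathbb R^d\times S$, because $S$ is locally closed. In this subsection, $o(1)$ refers to $\delta_0\to0$ and is uniform in $j$ and $\varepsilon$. By (5),

$$e_j:=\delta_j^{-s}\Delta_{\delta_j}(z_{j-1},z_j)-\varepsilon_jw=o(1),\qquad\theta_\varepsilon-x_{j-1}=\delta_j^{s-\kappa}\big(\varepsilon_j\Lambda w+O(R^{\kappa-s})+o(1)\big).$$

In particular $\theta_\varepsilon-x_{j-1}=o(\delta_j)$ and, for suitable $R$ and $\delta_0$,

$$\varepsilon_j\,u\cdot(\theta_\varepsilon-x_{j-1})\ge\Gamma'\delta_j^{s-\kappa}.\tag{19}$$

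Set

$$p_j(x)=\delta_j^s\,(\varepsilon_jg+\chi e_j)\Big(\frac{x-x_{j-1}}{\delta_j}\Big),\qquad\Phi_\varepsilon=P_*+\sum_{j\ge1}p_j.$$

The series converges in $C^N$. The derivatives of order $N+1$ of $p_j$ are $O(\delta_j^{s-N-1})$, and they vanish unless $|x-\theta_\varepsilon|\asymp\delta_j$. So those of $\Phi_\varepsilon$ are $O(|x-\theta_\varepsilon|^{s-N-1})$ for $x\neq\theta_\varepsilon$. Integration along segments shows that the derivatives of order $N$ are Hölder continuous with exponent $s-N$.

Since $F_{z_\varepsilon}=P_*+\sum_j(F_{z_j}-F_{z_{j-1}})$, we have

$$(\Phi_\varepsilon-F_{z_\varepsilon})(x)=\sum_{j\ge1}\delta_j^s\,r_j\Big(\frac{x-x_{j-1}}{\delta_j}\Big),\qquad r_j=\varepsilon_j(g-w)+(\chi-1)e_j.$$

The $j$-th term vanishes if $|x-\theta_\varepsilon|<a\delta_j/2$. Otherwise its absolute value is at most

$$|x-\theta_\varepsilon|^s\min\big\{L'+o(1),\ C(|x-\theta_\varepsilon|/\delta_j)^{N-s}\big\}.$$

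Use the first bound for the least $j$ with $|x-\theta_\varepsilon|\ge a\delta_j/2$, and the second for all later $j$. This gives

$$|(\Phi_\varepsilon-F_{z_\varepsilon})(x)|\le\big(L'+o(1)+O(R^{N-s})\big)|x-\theta_\varepsilon|^s\le L|x-\theta_\varepsilon|^s.\tag{20}$$

By (20) and the continuity of $c(P)$, there is a ball $B$ centred at $0$, independent of $\varepsilon$ and of small $\delta_0$, such that $\int_B\Phi_\varepsilon\le1/2$ and

$$\tfrac12P_*(0)\le\Phi_\varepsilon(x)\le\Phi_\varepsilon(\theta_\varepsilon)-\tfrac14c(P_*)|x-\theta_\varepsilon|^N\qquad\text{on }B.$$

Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, supported in $B$ and equal to $1$ near $0$. Let $\psi\in C_c^\infty$ be a density vanishing on $B$, with $\sup\psi<P_*(0)/2$. Then

$$f_\varepsilon=\chi_0\Phi_\varepsilon+\Big(1-\int\chi_0\Phi_\varepsilon\Big)\psi$$

is a compactly supported density of Hölder smoothness $s$. It belongs to $\mathcal F(S,s)$, its mode is $\theta_\varepsilon$, its peak is $P_\varepsilon$, and $L_s(f_\varepsilon)\le L$.

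#### 3.6.2. *Testing one sign*

Let $\varepsilon'$ be obtained from $\varepsilon$ by changing the $j$-th sign, and write $f=f_\varepsilon$ and $\bar f=f_{\varepsilon'}$. The functions $p_1,\dots,p_{j-1}$ and the point $x_{j-1}$ are unchanged. Hence

$$\|\Phi_\varepsilon-\Phi_{\varepsilon'}\|_2\le\delta_j^{s+d/2}\big(2\|g\|_2+O(R^{-s})+o(1)\big).$$

On the support of this difference, $f=P_*(0)+o(1)$. The coefficient of $\psi$ changes by $O(\delta_j^{s+d})$. So, for $R$ large and $\delta_0$ small,

$$\omega:=\int\frac{(\bar f-f)^2}f\le8\gamma\,\delta_j^{2s+d},\tag{21}$$

and the same bound holds with $f$ and $\bar f$ exchanged. We also require that $\gamma':=8R^{-2s-d}$ satisfy $\gamma+\gamma'<1$.

The parameters are now fixed, and $o(1)$ refers to $j\to\infty$, uniformly in $\varepsilon$. The two densities are positive on the same set, and $Y=\ln(\bar f/f)$ tends to $0$ uniformly on it. Let

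$$n_j=\lfloor\delta_j^{-2s-d}\ln j\rfloor.$$

Then $\ln\ln n_j\sim\ln j$, and therefore $h_{n_j}\sim\delta_j$.

We have $\varrho:=\int(f\bar f)^{1/2}=1-(1+o(1))\omega/8$. Let $\mathrm E_*$ denote expectation under the density $(f\bar f)^{1/2}/\varrho$. Then $\mathrm E_*Y^2=O(\omega)$. Since $\mathrm E_*\sinh(Y/2)=0$, we also have $\mathrm E_*Y=o(\omega)$. For $n\le n_j$, Jensen's inequality and (21) give

$$\int\min(f^{\otimes n},\bar f^{\otimes n})=\varrho^n\,\mathrm E_*\exp\Big(-\tfrac12\Big|\sum_{i=1}^nY(X_i)\Big|\Big)\ge\exp\Big(-(1+o(1))\frac{n\omega}8-C\sqrt{n\omega}\Big)\ge j^{-\gamma-o(1)}.\tag{22}$$

Now let $p=f^{\otimes n_{j-1}}$ and $\bar p=\bar f^{\otimes n_{j-1}}$. By (21), $\int p^2/\bar p\le j^{\gamma'}$. The Cauchy–Schwarz inequality then gives, for any event $\mathcal B$ depending on $X_1,\dots,X_{n_{j-1}}$,

$$\int_{\mathcal B}\min(p,\bar p)\ge\frac{\mathbb P_\varepsilon(\mathcal B)^2}{\int p^2/\min(p,\bar p)}\ge\frac{\mathbb P_\varepsilon(\mathcal B)^2}{1+j^{\gamma'}},\tag{23}$$

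where $\mathbb P_\varepsilon$ is the law of the observations under $f_\varepsilon$.

#### 3.6.3. *Infinitely many errors*

Say that $U_n$ *errs at stage $j$* if $\varepsilon_j(U_{n_j}-u\cdot x_{j-1})\le0$. By (19), this implies

$$|U_{n_j}-u\cdot\theta_\varepsilon|\ge\Gamma'\delta_j^{s-\kappa}\sim\Gamma'h_{n_j}^{s-\kappa}.\tag{24}$$

Fix a large $J$. Let $\mathcal B_j(\varepsilon)$ be the event that there is no error at stages $J,\dots,j$. Let $q_j$ be the average of $\mathbb P_\varepsilon(\mathcal B_j(\varepsilon))$ over independent uniform signs.

The event $\mathcal B_{j-1}$ is the same for $\varepsilon$ and $\varepsilon'$, and it depends only on the first $n_{j-1}$ observations. At every sample point, an error occurs at stage $j$ for at least one of $\varepsilon$ and $\varepsilon'$. Therefore $q_{j-1}-q_j$ is at least half the average of

$$\int_{\mathcal B_{j-1}}\min(f^{\otimes n_j},\bar f^{\otimes n_j})\ \ge\ \int_{\mathcal B_{j-1}}\min(p,\bar p)\cdot\int\min\big(f^{\otimes(n_j-n_{j-1})},\bar f^{\otimes(n_j-n_{j-1})}\big).$$

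By (22), (23) and Jensen's inequality,

$$q_{j-1}-q_j\ge q_{j-1}^2\;j^{-\gamma-\gamma'-o(1)}.$$

Since $\gamma+\gamma'<1$, the decreasing sequence $(q_j)$ must tend to $0$. This holds for every large $J$. Hence, for almost every $\varepsilon$, there are infinitely many errors $\mathbb P_\varepsilon$-almost surely. In view of (24), Theorem 2.4 ii) is proved. □

*Proof of Theorem 2.2 ii).* By Proposition 2.1 i), we may assume that $N=\ell$. Lemma 3.1 provides a piece on which $V_\kappa\ne\{0\}$. Choose $P_*$ in this piece and a unit vector $u\in V_\kappa(P_*)$. The range of $\Lambda_{P_*}$ is $V_\kappa(P_*)$, so $\Gamma(P_*)>0$. The construction above, applied to $U_n=u\cdot\tilde\theta_n$, gives the result with $c=\Gamma(P_*)/2$. □

## References

[1] A. Antos, L. Györfi and M. Kohler, Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83** (2000) 91-100.

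[2] E. Arias-Castro, W. Qiao and L. Zheng, Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870 (2021).

[3] E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67** (1988) 5-42.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry.* Springer, Berlin (1998).

[5] A. Dembo and Y. Peres, A topological criterion for hypothesis testing. *Ann. Statist.* **22** (1994) 106-117.

[6] D.L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238-270.

[7] D.L. Donoho and R.C. Liu, Geometrizing rates of convergence, II. *Ann. Statist.* **19** (1991) 633-667.

[8] W.F. Eddy, Optimum kernel estimators of the mode. *Ann. Statist.* **8** (1980) 870-882.

[9] D.A. Freedman, On tail probabilities for martingales. *Ann. Probab.* **3** (1975) 100-118.

[10] P. Hall, Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56** (1981) 47-61.

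[11] R.Z. Has'minskii, Lower bound for the risks of nonparametric estimates of the mode, in *Contributions to Statistics.* Reidel, Dordrecht (1979) 91-97.

[12] J. Klemelä, Adaptive estimation of the mode of a multivariate density. *J. Nonparametr. Statist.* **17** (2005) 83-105.

[14] J.H. Lee and Z. Liao, On standard inference for GMM with local identification failure of known forms. *Econometric Theory* **34** (2018) 790-814.

[15] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** (1990) 454-466.

[16] A. Leykin, J. Verschelde and A. Zhao, Higher-order deflation for polynomial systems with isolated singular solutions. arXiv:math/0602031 (2006).

[17] S. Łojasiewicz, Sur le problème de la division. *Studia Math.* **18** (1959) 87-136.

[18] A. Mokkadem and M. Pelletier, The law of the iterated logarithm for the multivariate kernel mode estimator. *ESAIM Probab. Statist.* **7** (2003) 1-21.

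[19] A. Nagel, E.M. Stein and S. Wainger, Balls and metrics defined by vector fields I: basic properties. *Acta Math.* **155** (1985) 103-147.

[20] E. Parzen, On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** (1962) 1065-1076.

[21] J.P. Romano, On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* **16** (1988) 629-647.

[22] J. Sacks and D. Ylvisaker, Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** (1981) 334-346.

[23] A.B. Tsybakov, Recurrent estimation of the mode of a multidimensional distribution. *Problems Inform. Transmission* **26** (1990) 31-37.

[24] P. Vieu, A note on density mode estimation. *Statist. Probab. Lett.* **26** (1996) 297-307.

[25] R. Yamasaki and T. Tanaka, Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046 (2023).
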